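# Sequential versus A Priori Design in Gaussian Processes: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensor that reacts to its own readings may learn more about a spatial field than one that follows a fixed plan. For Gaussian processes (GPs) with unknown kernel parameters, the main theorem of Krause and Guestrin (2007) limits this gain in terms of the entropy of the parameters. It consists of two inequalities, one for the entropy criterion and one for mutual information. We prove the first, at full strength, by taking the expectation of a single pointwise bound. The second cannot be proved as stated: it is false, already for a known kernel on four locations. The same pointwise bound identifies the missing term. For $k$ observations this term is at most $k/2$, and a correction linear in $k$ is necessary. For noisy measurements of a finely discretized field, the original inequality holds up to a vanishing error.

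**Keywords:** Gaussian processes, sequential design, entropy, mutual information, selection bias

## 1 Introduction

Suppose that a robot can measure the water quality at only $k$ points of a lake. It can fix these points before leaving the shore, which is an *a priori design*, or choose each point in light of the earlier readings, which is a *sequential design*. The second option is harder to carry out, so one would like to know how much it can gain.

Krause and Guestrin (2007, Theorem 1) answer this question for GPs with an unknown kernel parameter $\Theta$. They compare a sequential design with the best a priori design of someone who is told $\Theta$, and state that the gain is at most $H(\Theta)$. Their argument has two stages. The first expands the joint entropy of the parameter and the observations in two ways, which reduces the problem to a known kernel. The second says that sequential designs gain nothing when the kernel is known. They infer this from the fact that predictive variances do not depend on the readings. For the entropy criterion, Low et al. (2009) work out this second stage by dynamic programming.

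Our proof of the entropy inequality replaces both stages by one expectation. It needs no joint or conditional entropies of policies, and no recursion over decision trees. Its two ingredients are classical, and we derive both below. The first is that a mixture density is at least each of its weighted components. This is standard in prediction under logarithmic loss (Cesa-Bianchi & Lugosi, 2006, Chapter 9; see Reeb et al. (2018) for a use with GPs), and it is a pointwise form of the first stage above. The second is the decomposition of a Gaussian likelihood into prediction errors (Schweppe, 1965).

The short proof also exposes a problem with the mutual information inequality. A policy cannot bias the prediction errors that it observes. It can, however, bias the values that it leaves unobserved, and mutual information depends on these. We know of no earlier account of this problem. The paper contains:

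- A short, self-contained proof of the entropy inequality (Theorem 1);
- A corrected mutual information inequality, obtained from the same pointwise bound (Theorem 2);
- A counterexample to the uncorrected inequality, with a gap linear in $k$ (Theorem 3);
- A bound with vanishing correction for fine discretizations (Theorem 4).

## 2 Gaussian Processes with unknown kernels

Let $V$ be a set of $n$ locations, and write $\bar A=V\setminus A$ for $A\subseteq V$. The parameter $\Theta$ takes finitely many values,¹ with prior $P(\theta)$. Given $\Theta=\theta$, the field $X_V$ is a centered Gaussian vector with positive definite covariance $\Sigma^\theta$. We write $p_\theta(x_A)$ for the density of $X_A$ given $\theta$, and $p(x_A)=\sum_\theta P(\theta)p_\theta(x_A)$ for its unconditional density. Logarithms are natural, and $2\pi$ always means the numerical constant. Put

$$h_\theta(A)=H(X_A\mid\theta)=\tfrac12\log\det\big(2\pi e\,\Sigma^\theta_{AA}\big),\qquad Q_A=X_A^{T}\big(\Sigma^\Theta_{AA}\big)^{-1}X_A .$$

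Since $p\ge P(\theta)p_\theta$, the formula for the Gaussian density gives

$$-\log p(X_A)\;\le\;-\log P(\Theta)+h_\Theta(A)+\tfrac12\big(Q_A-|A|\big),\tag{2.1}$$

with equality if $\Theta$ is constant.

Now list $A$ in any order $y_1,y_2,\dots$. Let $\mu_i$ and $s_i^2$ be the mean and variance of $X_{y_i}$ given $\Theta,X_{y_1},\dots,X_{y_{i-1}}$. Factoring $p_\Theta(X_A)$ into these conditional densities and comparing exponents gives

$$Q_A=\sum_{i=1}^{|A|}Z_i^2,\qquad Z_i=\frac{X_{y_i}-\mu_i}{s_i}.\tag{2.2}$$

Both (2.1) and (2.2) hold in every realization, for all sets and orders at once. They therefore remain valid when the set and its order depend on the data.

¹ Theorems 1 and 2 hold with the same proofs for countably many values, provided that $H(\Theta)$ and each $\mathbb E|h_\Theta(A)|$ are finite. Nonzero means are handled by centering $X_A$ in the definition of $Q_A$.

## 3 Policies and selection criteria

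We use the definitions of Krause and Guestrin (2007, Section 3). A *policy* $\pi$ with $|\pi|=k$ selects distinct locations $\pi_1,\dots,\pi_k$, each a measurable function of the earlier readings. We also write $\pi=\pi(X_V)$ for the random set selected, and $\bar\pi$ for its complement. The expression $p(X_\pi)$ means $p(X_A)$ evaluated at $A=\pi$. The same convention applies to $p(X_{\bar\pi})$, $Q_\pi$, $h_\Theta(\pi)$, and so on.

**Entropy.** The criterion of Shewry and Wynn (1987) extends to policies as

$$H(X_\pi)=-\mathbb E\log p(X_\pi).$$

**Mutual information.** The criterion of Caselton and Zidek (1984) extends as $\mathrm{MI}(X_\pi)=H(X_{\bar\pi})-H(X_{\bar\pi}\mid X_\pi)$, where

$$H(X_{\bar\pi})=-\mathbb E\log p(X_{\bar\pi}),\qquad H(X_{\bar\pi}\mid X_\pi)=-\mathbb E\log p(X_{\bar\pi}\mid X_\pi).$$

For a fixed set and a known parameter, we abbreviate

$$m_\theta(A)=\mathrm{MI}(X_A\mid\theta)=h_\theta(A)+h_\theta(\bar A)-h_\theta(V).$$

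## 4 Bounds on the gain from sequential design

The first half of the theorem of Krause and Guestrin is the comparison between the outer terms below.

**Theorem 1.** *Every policy with $|\pi|=k$ satisfies*

$$H(X_\pi)\;\le\;\mathbb E\,h_\Theta(\pi)+H(\Theta)\;\le\;\sum_\theta P(\theta)\max_{|A|=k}H(X_A\mid\theta)+H(\Theta).$$

All proofs are in Appendix A. This one consists of averaging (2.1) at $A=\pi$, where the last term has mean zero.

The second half of their theorem asserts that every policy with $|\pi|=k$ satisfies

$$\mathrm{MI}(X_\pi)\le B_k,\qquad\text{where}\quad B_k=\sum_\theta P(\theta)\max_{|A|=k}\mathrm{MI}(X_A\mid\theta)+H(\Theta).\tag{4.1}$$

Here we must average (2.1) at $A=\bar\pi$. The mean of the last term is then the *selection bias*

$$\Delta(\pi)=\tfrac12\big(\mathbb E\,Q_{\bar\pi}-(n-k)\big).$$

**Theorem 2.** *Every policy with $|\pi|=k$ satisfies*

$$\mathrm{MI}(X_\pi)\le B_k+\Delta(\pi),\qquad \Delta(\pi)\le k/2 .$$

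*If the parameter is known to be $\theta$, then $\mathrm{MI}(X_\pi)=\mathbb E\,m_\theta(\pi)+\Delta(\pi)$.*

A priori designs have $\Delta=0$. Thus $\mathrm{MI}(X_\pi)-\Delta(\pi)$ is another extension of the Caselton–Zidek criterion to policies, and for this extension the bound $B_k$ holds exactly.

## 5 The size of the correction

### 5.1 A counterexample with a known kernel

The term $\Delta(\pi)$ cannot be dropped, and the bound $k/2$ has the right order.

**Theorem 3.** *For all $k\ge2$ and $n\ge2k$, there are a GP on $n$ locations with known kernel and a policy with $|\pi|=k$ such that*

$$\mathrm{MI}(X_\pi)=B_k+\frac{\lfloor k/2\rfloor}{12\sqrt{2\pi e}}.$$

*In particular, (4.1) is false.*

The smallest instance has four standard normal variables. Three of them, $X_a,X_b,X_c$, have pairwise correlation $1/2$, and the fourth, $X_d$, is independent of these. The policy reads $X_a$. It then reads $X_d$ if $|X_a|>1$, and $X_b$ otherwise. So it leaves both $b$ and $c$ unobserved exactly when their values are likely to be unusual. Every fixed pair scores $\frac12\log\frac32\approx0.203$, whereas the policy scores about $0.223$.

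Isotropy does not exclude this example. Take any continuous, compactly supported isotropic correlation function in the plane. Place $a,b,c$ on an equilateral triangle of suitable size, and place $d$ far away.

The step that fails in the original proof is its last one, $\mathrm{MI}(X_\pi\mid\theta)\le\max_{|A|=k}\mathrm{MI}(X_A\mid\theta)$. Appendix B shows that two other natural definitions of $H(X_{\bar\pi})$ do not restore (4.1).

### 5.2 Fine discretizations

Krause and Guestrin apply (4.1) to finely discretized fields. With measurement noise, the error in that setting is small. Suppose that $X_y=F_y+N_y$. Given $\Theta=\theta$, the vector $F$ is centered Gaussian, and the $N_y$ are independent $\mathcal N(0,\sigma_\theta^2)$ variables, independent of $F$, with $\sigma_\theta>0$.

**Theorem 4.** *Let $\delta\ge0$, and let $\ell$ be a positive integer. Suppose that for each $\theta$ and $y$, at least $k+\ell$ locations $u$ satisfy $\mathbb E[(F_u-F_y)^2\mid\theta]\le\delta\sigma_\theta^2$. Then every policy with $|\pi|=k$ satisfies*

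$$\mathrm{MI}(X_\pi)\le B_k+k\varepsilon',\qquad \varepsilon'=\tfrac12(\delta+1/\ell).$$

For fixed $k$ and finitely many continuous kernels of $F$ on a cube, a fine enough grid makes $\varepsilon'$ as small as desired. The upper bound in Corollary 3 of Krause and Guestrin, which underlies their stopping criterion, already contains a discretization error $k\varepsilon$. Using Theorem 4 in place of (4.1) yields that bound with $\varepsilon+\varepsilon'$ in place of $\varepsilon$. The proof passes through the information gained about $F$, the criterion studied by Srinivas et al. (2010).

## 6 Conclusions

One pointwise inequality accounts for both selection criteria. On the observed locations its quadratic term averages to zero, which proves the entropy bound of Krause and Guestrin. On the unobserved locations that term need not average to zero, and their mutual information bound fails. The necessary correction has order $k$ in the worst case, and it vanishes under refinement of the grid when measurements are noisy.

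## A Proofs

**Proof of Theorem 1.** Apply (2.2) in the order $\pi_1,\dots,\pi_k$. Given $\Theta$ and the first $i-1$ readings, the location $\pi_i$ is fixed, so $Z_i$ is standard normal. Hence $\mathbb E\,Q_\pi=k$, and the expectation of (2.1) at $A=\pi$ reads

$$H(X_\pi)\le H(\Theta)+\mathbb E\,h_\Theta(\pi).$$

Finally, $h_\Theta(\pi)\le\max_{|A|=k}h_\Theta(A)$. □

**Proof of Theorem 2.** The expectation of (2.1) at $A=\bar\pi$ reads

$$H(X_{\bar\pi})\le H(\Theta)+\mathbb E\,h_\Theta(\bar\pi)+\Delta(\pi).\tag{A.1}$$

For the conditional term we use the same idea as Krause and Guestrin. The event $\{\pi=A\}$ is determined by $X_A$: run the policy and see whether it ever asks for a location outside $A$. Given $X_A$, the vector $X_{\bar A}$ is a mixture, with weights $P(\theta\mid X_A)$, of Gaussians with entropies $h_\theta(V)-h_\theta(A)$. By concavity of entropy,

$$H(X_{\bar\pi}\mid X_\pi)\ge\sum_A\mathbb E\Big[\mathbf 1_{\{\pi=A\}}\sum_\theta P(\theta\mid X_A)\big(h_\theta(V)-h_\theta(A)\big)\Big]=\mathbb E\big[h_\Theta(V)-h_\Theta(\pi)\big].\tag{A.2}$$

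Subtracting gives

$$\mathrm{MI}(X_\pi)\le\mathbb E\,m_\Theta(\pi)+H(\Theta)+\Delta(\pi)\le B_k+\Delta(\pi).$$

If $\Theta$ is constant, then (A.1) and (A.2) are equalities, which gives the stated identity.

To bound $\Delta(\pi)$, apply (2.2) to $V$ with the elements of $\bar\pi$ listed first. This shows that $Q_{\bar\pi}\le Q_V$ in every realization. Since $\mathbb E\,Q_V=n$, we get $\Delta(\pi)\le k/2$. □

**Proof of Theorem 3.** We omit the known parameter from the notation. Take the four variables and the policy of Section 5.1, with a general correlation $\rho\in(0,1)$ in place of $1/2$.

The independent variable $X_d$ contributes nothing to $m(A)$. A set that splits $\{a,b,c\}$ separates one of these locations from the other two, so by symmetry all such sets have the same value $J>0$. All other sets have value $0$. Both possible selections, $\{a,d\}$ and $\{a,b\}$, split the triple. By Theorem 2,

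$$\mathrm{MI}(X_\pi)=J+\Delta(\pi),\qquad B_2=J.$$

It remains to compute $\Delta(\pi)$. For a fixed set $S$ with $a\notin S$, the law of $X_S$ given $X_a$ has mean $\Sigma_{Sa}X_a$ and covariance $\Sigma_{SS}-\Sigma_{Sa}\Sigma_{aS}$. Therefore

$$\mathbb E[Q_S\mid X_a]=|S|+r_S\,(X_a^2-1),\qquad r_S=\Sigma_{aS}\Sigma_{SS}^{-1}\Sigma_{Sa}.$$

The unobserved set is $\{b,c\}$ if $X_a^2>1$, and $\{c,d\}$ otherwise. For these sets,

$$r_{\{b,c\}}=\frac{2\rho^2}{1+\rho},\qquad r_{\{c,d\}}=\rho^2.$$

The standard normal density $\varphi$ satisfies $(x^2-1)\varphi(x)=-(x\varphi(x))'$. Hence $\mathbb E(X_a^2-1)^+=2\varphi(1)=2/\sqrt{2\pi e}$. Together with $\mathbb E(X_a^2-1)=0$, this gives

$$\Delta(\pi)=\tfrac12\big(r_{\{b,c\}}-r_{\{c,d\}}\big)\,\mathbb E(X_a^2-1)^+=\frac{\rho^2(1-\rho)}{(1+\rho)\sqrt{2\pi e}}.\tag{A.3}$$

At $\rho=1/2$ this equals $1/(12\sqrt{2\pi e})$.

For general $k$ and $n$, take $t=\lfloor k/2\rfloor$ independent copies of this block, together with $n-4t$ further independent standard normal variables. Run the policy in each block. If $k$ is odd, also read one fixed further variable, which exists because $n\ge2k$. Both $m$ and $Q$ add over independent blocks. So every set has value at most $tJ$, every set selected by the policy has value exactly $tJ$, and $\Delta(\pi)=t/(12\sqrt{2\pi e})$. The identity in Theorem 2 completes the proof. □

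**Proof of Theorem 4.** Let $q(x_A)$ be the density of $X_A$ given $(\Theta,F)$. For fixed $A$ and $x_V$, we have $q(x_V)=q(x_A)q(x_{\bar A})$ and $\mathbb E\,q(x_{\bar A})=p(x_{\bar A})$. Hence the ratio $L=p(X_V)/\big(q(X_\pi)\,p(X_{\bar\pi})\big)$ satisfies

$$\mathbb E\,L=\int p(x_V)\,\frac{\mathbb E\,q(x_{\bar\pi(x_V)})}{p(x_{\bar\pi(x_V)})}\,dx_V=1 .$$

By Jensen's inequality $\mathbb E\log L\le0$, so

$$\mathrm{MI}(X_\pi)=H(X_\pi)+\mathbb E\log q(X_\pi)+\mathbb E\log L\le H(X_\pi)+\mathbb E\log q(X_\pi).$$

Given $\Theta$, $F$ and the earlier readings, $N_{\pi_i}$ has law $\mathcal N(0,\sigma_\Theta^2)$. Thus $\mathbb E\log q(X_\pi)=-k\,\mathbb E\,\nu_\Theta$, where $\nu_\theta=\frac12\log(2\pi e\sigma_\theta^2)$. Theorem 1 now gives

$$\mathrm{MI}(X_\pi)\le\mathbb E\big[h_\Theta(\pi)-k\nu_\Theta\big]+H(\Theta).\tag{A.4}$$

Fix $\theta$, a set $A$ of size $k$, and $y\in A$. Among the locations $u$ in the hypothesis, choose $\ell$ outside $A$. The average of their readings predicts $X_y$ with mean squared error at most $\sigma_\theta^2(1+\delta+1/\ell)$. The three terms come from $N_y$, from the differences $F_y-F_u$, and from the averaged noise. Consequently $H(X_y\mid X_{\bar A},\theta)\le\nu_\theta+\varepsilon'$. By subadditivity of entropy,

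$$h_\theta(A)-m_\theta(A)=H(X_A\mid X_{\bar A},\theta)\le k\nu_\theta+k\varepsilon'.$$

Substituting this into (A.4) proves the claim. □

## B Other definitions of sequential mutual information

Theorem 3 uses the definition of $H(X_{\bar\pi})$ given by Krause and Guestrin. Two other definitions agree with it on fixed sets. Inequality (4.1) fails for both.

**Averaging prior entropies.** Replace $H(X_{\bar\pi})$ by $\sum_AP(\pi=A)H(X_{\bar A})$. Let $V=\{1,2,3\}$ and $k=2$, and let $\Theta$ be uniform on $\{2,3\}$. Given $\theta$, the coordinates are independent: $X_1$ has variance $\theta$, $X_\theta$ has variance $s^2$, and the remaining coordinate has variance $1$. Then $B_2=\log2$.

The policy reads $X_1$, computes the more probable value $\hat\theta$ of $\Theta$, and leaves location $\hat\theta$ unobserved. Its guess is correct with a probability $\alpha>1/2$ that does not depend on $s$. The entropy of a mixture of two densities lies between the weighted average of their entropies and that average plus $\log 2$. With $\kappa=\frac12\log(2\pi e)$, this gives

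$$H(X_2)=H(X_3)\ge \kappa+\tfrac12\log s,\qquad H(X_{\bar\pi}\mid X_\pi)\le \kappa+\alpha\log s+\log2 .$$

The modified criterion is therefore at least $(\alpha-\frac12)\log(1/s)-\log2$, which is unbounded as $s\to0$.

**Conditioning on the selected set.** Replace $H(X_{\bar\pi})$ by $\sum_AP(\pi=A)H(X_{\bar A}\mid\pi=A)$, and consider the four-location example with correlation $\rho$. For each of the two selected sets, put $g_A=P(\pi=A\mid X_{\bar A})$. By Bayes' rule and $\log z\le z-1$, the replacement lowers the criterion by

$$\sum_A\mathbb E\Big[g_A\log\frac{g_A}{P(\pi=A)}\Big]\le\sum_A\frac{\operatorname{Var}g_A}{P(\pi=A)}.$$

Let $c_j$ be the coefficients of $\mathbf 1_{\{\pi=A\}}$ in the orthonormal Hermite polynomials of $X_a$. The variable $X_a$ depends on $X_{\bar A}$ only through its linear predictor, with which it has correlation $\sqrt{r_{\bar A}}$. By Mehler's formula, conditioning on a jointly Gaussian variable with correlation $\lambda$ multiplies the $j$-th Hermite coefficient by $\lambda^j$. The indicator is even in $X_a$, so $c_1=0$, and

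$$\operatorname{Var}g_A=\sum_{j\ge2}r_{\bar A}^{\,j}\,c_j^2\le r_{\bar A}^2\,P(\pi=A).$$

The total loss is thus at most $r_{\{b,c\}}^2+r_{\{c,d\}}^2\le5\rho^4$. At $\rho=1/10$ this is $0.0005$, while the gain (A.3) exceeds $0.0019$. The policy still beats every fixed set.
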